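# A Short Proof of Consistency for the Tucker Low-Rank Classifier

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Mai and Zhang (2025) classify tensor observations by combining a Tucker approximation of the mean differences with a group lasso along each mode. Their main theorem bounds the estimation error and establishes exact variable selection. We give a short proof whose only probabilistic inputs are Hoeffding's inequality and the singular value bound for a Gaussian matrix. Spectral norms of a few fixed noise matrices control the Tucker step, and a ridge identity controls the group lasso. The proof covers both the exact Tucker fit and its computation by orthogonal iteration. It gives an exponentially small failure probability, an error bound for every tuning parameter, and a sharper bound on the excess risk.

*Key words and phrases:* Discriminant analysis; Group lasso; Orthogonal iteration; Tucker decomposition; Variable selection.

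## 1. Introduction

Images, brain recordings and gene expression time courses often arrive as arrays with more entries than there are subjects. The Tucker low-rank classification (TLC) model of Li, Mai and Zhang (2025), henceforth LMZ, makes discriminant analysis feasible for such data through low-rank mean differences and a separable covariance. Their Theorem 2 states that a penalized estimator recovers the discriminant tensor and its support.

A proof has two obstacles. First, each estimated Tucker factor sees the noise through the other estimated factors, which depend on the same noise. Second, the three group lasso solutions are multiplied together, although their Frobenius error bounds need not stay bounded.

We remove the first obstacle with the triangle inequality. Under the signal condition of LMZ, a whole noise unfolding is smaller than the signal by a factor of order $p^{-1/4}$. The cost of replacing an estimated projection by the true one can therefore be absorbed into the error being bounded. For the second obstacle, we note that a group lasso solution solves a ridge system on its own support, so its spectral norm is bounded. All the noise in the group lasso then reduces to one small matrix, which handles both estimation and selection.

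Three lines of earlier work are closest to ours. The first analyzes higher-order orthogonal iteration (HOOI) as a contraction (Zhang and Xia, 2018; Luo et al., 2021); Chen, Han and Li (2024) study this algorithm in discriminant analysis. We borrow the contraction scheme. The first two papers control suprema of the noise over families of subspaces, whereas we need no such supremum and no covering argument. Splitting off the true projection is also familiar from factor models (Yu et al., 2022).

The second line treats the group lasso by strong convexity (Negahban et al., 2012) and by the primal-dual witness construction (Bach, 2008; Wainwright, 2009; Obozinski, Wainwright and Jordan, 2011). Mai, Yang and Zou (2019) study the same penalized objective for vector data. We use both methods, but need neither entrywise concentration nor perturbation bounds for an inverse sample covariance. The ridge form of a lasso solution goes back to Tibshirani (1996).

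The third line shows that the excess risk of a linear discriminant rule is quadratic in its estimation error (e.g., Cai and Zhang, 2019). Our prediction bound follows that principle.

The supplement containing LMZ's own proofs was not available to us, so our comparisons of method refer to the works above. We use no result of LMZ.

## 2. Notation and Preliminaries

We follow Kolda and Bader (2009) for the unfolding $T_{(m)}$ and the Tucker product $[\![T;L_1,L_2,L_3]\!]$. A fourth mode, when present, indexes classes and is left untouched. For a matrix, $\|\cdot\|$ is the spectral norm, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the largest absolute column and row sums. The set $\mathbb O^{p\times r}$ consists of the matrices with orthonormal columns.

If $G$ is an $N\times q$ standard Gaussian matrix and $x\ge0$, then with probability at least $1-2e^{-x^2/2}$,
$$\sqrt N-\sqrt q-x\le\sigma_{\min}(G)\le\|G\|\le\sqrt N+\sqrt q+x \tag{2.1}$$
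(Vershynin, 2012, Corollary 5.35).

Let $A,\hat A\in\mathbb O^{p\times r}$, $P=AA^T$ and $\hat P=\hat A\hat A^T$. Standard facts on principal angles (Stewart and Sun, 1990) give
$$\|\hat P-P\|=\|(I-\hat P)P\|,\qquad \|\hat P-P\|_F=\sqrt2\,\|(I-\hat P)P\|_F,$$
and $\|\hat AO-A\|\le\sqrt2\,\|\hat P-P\|$ for some orthogonal $O$. If a matrix $N$ has the same column space as $A$, then $P=NN^+$, and so
$$\|\hat P-P\|\le\frac{\|(I-\hat P)N\|}{\sigma_r(N)},\qquad \|\hat P-P\|_F\le\frac{\sqrt2\,\|(I-\hat P)N\|_F}{\sigma_r(N)}. \tag{2.2}$$
Suppose also that $\hat A$ spans a leading left singular subspace of $N+Z$. Then $\|(I-\hat P)N\|\le\sigma_{r+1}(N+Z)+\|Z\|\le2\|Z\|$, which gives the familiar bound
$$\|\hat P-P\|\le2\|Z\|/\sigma_r(N). \tag{2.3}$$

## 3. The Model

As in LMZ's theorem, the predictor $X\in\mathbb R^{p_1\times p_2\times p_3}$ has three modes. The number of classes $K$ is fixed. The TLC model is
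$$\Pr(Y=k)=\pi_k,\qquad \operatorname{vec}(X)\mid(Y=k)\sim N(\operatorname{vec}\mu_k,\ \Sigma_3\otimes\Sigma_2\otimes\Sigma_1),$$
with $(\Sigma_1)_{11}=(\Sigma_2)_{11}=1$. The tensor $\mu$ that stacks $\mu_k-\mu_1$, $k=2,\dots,K$, along a fourth mode satisfies
$$\mu=[\![\Phi;A_1,A_2,A_3]\!],\qquad A_m\in\mathbb O^{p_m\times r_m}.$$
The stacked coefficients of the Bayes rule are
$$B=[\![\Phi;D_1,D_2,D_3]\!],\qquad D_m=\Sigma_m^{-1}A_m.$$
Let $\mathcal S_m$ index the nonzero rows of $D_m$, and put $s_m=|\mathcal S_m|$.

## 4. Estimation Procedure

### 4.1 Means and Covariances

From $n$ independent observations, form the class proportions $\hat\pi_k=n_k/n$, the class means $\hat\mu_k$ and their stacked differences $\hat\mu$. With $p_{-m}=\prod_{l\ne m}p_l$, let
$$S_m=\frac1{(n-K)p_{-m}}\sum_{i=1}^n(X_i-\hat\mu_{Y_i})_{(m)}(X_i-\hat\mu_{Y_i})_{(m)}^T.$$
Set $\hat\Sigma_m=S_m/(S_m)_{11}$ for $m=1,2$, and $\hat\Sigma_3=\hat vS_3/(S_3)_{11}$, where $\hat v$ is the pooled sample variance of $X_{111}$.

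The formula for $\hat\Sigma_3$ in LMZ divides by $\prod_l(S_l)_{11}$. Its first two factors must be read after rescaling, when they equal one. Otherwise $\Sigma_1=\Sigma_2=I$ and $\Sigma_3=2I$ would give $\hat\Sigma_3\to I/2$.

### 4.2 The Penalized Estimator

The Tucker step is
$$\min_{\Phi,\ A_m\in\mathbb O^{p_m\times r_m}}\|\hat\mu-[\![\Phi;A_1,A_2,A_3]\!]\|_F^2. \tag{4.1}$$
Write $P_m=A_mA_m^T$, and let $P_m$ act on tensors along mode $m$. Define the projection $Q_1$ by $(P_2P_3T)_{(1)}=T_{(1)}Q_1$, and define $Q_2,Q_3$ likewise. Hats denote the same objects built from $\hat A_m$.

HOOI (De Lathauwer, De Moor and Vandewalle, 2000) starts from the leading $r_m$ left singular vectors of $\hat\mu_{(m)}$. One sweep replaces each $\hat A_m$ in turn by those of $\hat\mu_{(m)}\hat Q_m$. LMZ define their estimator by (4.1) and compute it by HOOI, so we cover both. **The factors $\hat A_m$ may come from any global minimizer of (4.1), or from HOOI after two or more sweeps.**

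In either case $\hat\Phi=[\![\hat\mu;\hat A_1^T,\hat A_2^T,\hat A_3^T]\!]$. Let $\hat D_m$ minimize
$$\operatorname{tr}\Big(\tfrac12D^T\hat\Sigma_mD-\hat A_m^TD\Big)+\lambda\sum_j\|D_{j\cdot}\|, \tag{4.2}$$
let $\hat{\mathcal S}_m$ index its nonzero rows, and put $\hat B=[\![\hat\Phi;\hat D_1,\hat D_2,\hat D_3]\!]$.

## 5. Theory

Let $p,r,s$ be the minima of $p_m,r_m,s_m$ over $m$, and assume $p_m\asymp p$, $r_m\asymp r$ and $s_m\asymp s$. Put
$$\eta=\min_m\sigma_{r_m}(\mu_{(m)}),\qquad \delta=\sqrt{\frac p{n\eta^2}}.$$
Let $t_m$ consist of the nonzero rows of $D_m$, each scaled to unit length. Let $D_{m,\min}$ and $D_{m,\max}$ be the smallest and largest nonzero absolute entries of $D_m$. With $\mathcal S=\mathcal S_m$, define
$$\phi_m=\max\{\|\Sigma_{m,\mathcal S^c\mathcal S}\|_\infty,\|\Sigma_{m,\mathcal{SS}}^{-1}\|_\infty\},\quad \eta_m^*=\|\Sigma_{m,\mathcal S^c\mathcal S}\Sigma_{m,\mathcal{SS}}^{-1}\|_\infty,\quad \Delta=\max\{\|A_m\|_1,\|D_m\|_1\}.$$

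The conditions are those of LMZ.

- **(C1)** $\kappa_m=\max_{j\notin\mathcal S}\|\Sigma_{m,j\mathcal S}\Sigma_{m,\mathcal{SS}}^{-1}t_m\|<1$.
- **(C2)** $c_1/K\le\pi_k\le C_1/K$, $\ D_{m,\max}/D_{m,\min}<C_1$, and $D_{m,\min}\gtrsim\phi_m^2r_mp_m\log p_m/(n\eta^2)$.
- **(C3)** The eigenvalues of each $\Sigma_m$ lie in $[C_\Sigma^{-2},C_\Sigma^2]$.
- **(C4)** $n\eta^2\ge C_{\rm gap}p^{5/2}$ and $r_m\le C_0p_m^{1/2}$.
- **(C5)** $\|\mu\|_F\le C'$.

The constants $c,C>0$, and those implicit in $\lesssim$, depend only on $K$, the comparability constants above, and the constants in (C2)–(C5). Any $C_{\rm gap}>0$ is allowed.

**Theorem 1.** *Under (C1)–(C5), with probability at least $1-Ce^{-p}$, the following hold simultaneously for all $\lambda>0$ and all $m$.*

*(a) $\|\hat B-B\|_F\lesssim\|\mu\|_F(\sqrt r\,\delta+\sqrt s\,\lambda)$. In particular,*
$$\lambda\asymp\sqrt{\frac{rp\log p}{n\eta^2}}\quad\text{gives}\quad\|\hat B-B\|_F\lesssim\sqrt{\frac{srp\log p}{n\eta^2}}.$$

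*(b) $\hat{\mathcal S}_m=\mathcal S_m$ whenever*
$$\frac{C\delta}{1-\kappa_m}<\lambda<\min\Big\{\frac{D_{m,\min}}{8\phi_m},\ \psi_2(1-\kappa_m)\Big\},$$
*where $\psi_2$ may be taken to be either $c/\Delta^3$ or $D_{m,\min}/(8\phi_m\eta_m^*)$.*

This contains Theorem 2 of LMZ, which has failure probability $O(p^{-1})$. Their part (b) has the lower limit $\psi_1\sqrt{p_m\log p_m/(n\eta^2)}$ and leaves $\psi_1,\psi_2$ unspecified. That limit exceeds ours when $\psi_1=C/(1-\kappa_m)$. For fixed $\kappa_m$, it does so for every $\psi_1>0$ once $p$ is large.

The corresponding theorem of Mai, Yang and Zou (2019) holds $\kappa,\Delta,\phi,\eta^*$ fixed. Our first choice of $\psi_2$ involves only $\Delta$. Section S5 shows that this dependence cannot be dropped.

For $K=2$, let $\hat C$ choose class 2 when
$$\hat f(X)=\log(\hat\pi_2/\hat\pi_1)+\langle\hat B,X-(\hat\mu_1+\hat\mu_2)/2\rangle>0.$$
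Write $\mathcal R(\hat C)$ for its error rate given the training data, and $\mathcal R_{\rm opt}$ for the Bayes error.

**Theorem 2.** *Under (C1)–(C5) with $K=2$, with probability at least $1-Ce^{-p}$,*
$$\mathcal R(\hat C)-\mathcal R_{\rm opt}\lesssim r\delta^2+s\lambda^2.$$

At LMZ's choice of $\lambda$, the bound is $srp\log p/(n\eta^2)$. This is their Theorem 3 without its $s^3$ term.

## 6. Discussion

Since $r\le s$, taking $\lambda\asymp\delta$ in Theorem 1 gives the rate $\sqrt{sp/(n\eta^2)}$. This improves on LMZ's rate by the factor $\sqrt{r\log p}$.

The proof is short because it makes full use of (C4). The exponent $5/2$ is exactly what our bound needs for two sweeps of HOOI to suffice. For independent noise, Zhang and Xia (2018) reach the weaker requirement $n\eta^2\gtrsim p^{3/2}$. Our argument does not extend to that regime, where the noise unfoldings can exceed the signal.

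## Supplementary Materials

We may assume that $p$ exceeds a large constant, since otherwise the probability bounds are vacuous for large $C$. Conditions (C4) and (C5) give
$$\delta\lesssim p^{-3/4},\qquad r^2\lesssim p,\qquad \sqrt r\,\eta\le\|\mu\|_F\lesssim1,\qquad \sqrt{p/n}=\eta\delta\lesssim\delta. \tag{S.1}$$
Put $E_k=\hat\mu_k-\mu_k$ and $E=\hat\mu-\mu$.

### S1. The Noise

**Lemma 1.** *With probability at least $1-Ce^{-p}$, for all $k$ and $m$,*
$$|\hat\pi_k-\pi_k|+\|\hat\Sigma_m-\Sigma_m\|+\|(E_k)_{(m)}Q_m\|\lesssim\eta\delta,\qquad \|(E_k)_{(m)}\|\lesssim\sqrt p\,\eta\delta.$$
*Since $K$ is fixed, the bounds for $E_k$ also hold for $E$.*

*Proof.* Hoeffding's inequality gives $|\hat\pi_k-\pi_k|\le\sqrt{p/n}$ for all $k$, except with probability $2Ke^{-2p}$. Condition on such labels, so that $n_k\asymp n$. We apply (2.1) with $x=2\sqrt p$ to $O(p^2)$ matrices and take a union bound. Let $\Sigma_{-m}=\bigotimes_{l\ne m}\Sigma_l$.

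For a fixed $W$ with $q$ orthonormal columns, $(E_k)_{(m)}W$ is distributed as
$$n_k^{-1/2}\,\Sigma_m^{1/2}G\,(W^T\Sigma_{-m}W)^{1/2},$$
with $G$ of size $p_m\times q$. Its norm is therefore $\lesssim\sqrt{(p+q)/n}$. Take $W=\bigotimes_{l\ne m}A_l$, for which $q\lesssim p$, and $W=I$, for which $q\lesssim p^2$.

The matrix $S_m$ is the average over $j$ of the pooled sample covariances of the $j$th column of $X_{(m)}$. The $j$th of these is distributed as $\omega_j\Sigma_m^{1/2}G^TG\Sigma_m^{1/2}/(n-K)$, where $\omega_j=(\Sigma_{-m})_{jj}\asymp1$ and $G$ has size $(n-K)\times p_m$. It is thus within $C\sqrt{p/n}$ of $\omega_j\Sigma_m$ in spectral norm. Averaging gives $\|S_m-\bar\omega\Sigma_m\|\lesssim\sqrt{p/n}$ with $\bar\omega\asymp1$. The case $m=3$, $j=1$ also gives $|\hat v-(\Sigma_3)_{11}|\lesssim\sqrt{p/n}$. Rescaling proves the bound for $\hat\Sigma_m$. ∎

The rest of the proof of Theorem 1 is deterministic.

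### S2. The Tucker Step

**Lemma 2.** *Suppose that $a\le b\le1/64$ and that, for every $m$,*
$$\|E_{(m)}Q_m\|\le a\eta,\qquad \|E_{(m)}\|\le b\eta,\qquad \|E_{(m)}Q_m\|_F\le b\eta.$$
*Then $\theta:=\max_m\|\hat P_m-P_m\|\le8a+(8b)^3$.*

*Proof.* **One update.** Consider any current factors with $\theta\le1/4$. Since $\|\hat Q_m-Q_m\|\le2\theta$,
$$\|E_{(m)}\hat Q_m\|\le(a+2b\theta)\eta. \tag{S.2}$$
Every $y$ in the row space of $\mu_{(m)}$ satisfies $Q_my=y$, and hence $\|\hat Q_my\|\ge\|y\|/2$. Thus $\sigma_{r_m}(\mu_{(m)}\hat Q_m)\ge\eta/2$. By (2.3), the updated projection obeys
$$\|\hat P_m^{\rm new}-P_m\|\le4a+8b\theta. \tag{S.3}$$

**HOOI.** The numbers $u_i=8a+(8b)^{i+1}$ decrease, are at most $1/4$, and satisfy $4a+8bu_i\le u_{i+1}$. By (2.3), the initial error is at most $2b\le u_0$. By (S.3), the error after $i$ sweeps is at most $u_i$. This proves the claim for $i\ge2$.

**A global minimizer.** With the other factors fixed, $\hat P_m$ maximizes $\|\hat P_m\hat\mu_{(m)}\hat Q_m\|_F$, so it is its own update. Once we know that $\theta\le1/4$, (S.3) gives $\theta\le4a+8b\theta$, and so $\theta\le8a$.

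To see that $\theta\le1/4$, let $U=\hat P_1\hat P_2\hat P_3\hat\mu-\mu$. Comparing the fit with that of $\mu$ gives $\|U\|_F^2\le2\langle E,U\rangle$. Since $(I-\hat P_m)U=-(I-\hat P_m)\mu$, the three terms of
$$U=(I-\hat P_1)U+\hat P_1(I-\hat P_2)U+\hat P_1\hat P_2U$$
lie in the ranges of $P_2P_3$, $\hat P_1P_3$ and $\hat P_1\hat P_2$, respectively. Each has norm at most $\|U\|_F$, so
$$\|U\|_F\le2\big(\|P_2P_3E\|_F+\|\hat P_1P_3E\|_F+\|\hat P_1\hat P_2E\|_F\big).$$
By (2.2), removing each of the three hats inside the parentheses costs at most
$$\|\hat P_m-P_m\|_F\,\|E_{(m)}\|\le\sqrt2\,b\,\|(I-\hat P_m)\mu\|_F\le\sqrt2\,b\,\|U\|_F.$$
Hence $\|U\|_F\le6b\eta+6\sqrt2\,b\|U\|_F$, which gives $\|U\|_F\le7b\eta$. Finally, (2.2) yields $\theta\le7b<1/4$. ∎

### S3. Proof of Theorem 1

Work on the event of Lemma 1. Since $\|E_{(m)}Q_m\|_F\le\sqrt{p_m}\,\|E_{(m)}Q_m\|$, Lemma 2 applies with $a\asymp\delta$ and $b\asymp\sqrt p\,\delta\lesssim p^{-1/4}$. By (S.1), $b^3\lesssim p^{3/2}\delta^3\lesssim\delta$, so $\theta\lesssim\delta$.

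Replacing $\hat A_m$ by $\hat A_mO$, with $O$ orthogonal, replaces $\hat D_m$ by $\hat D_mO$ and changes neither $\hat B$ nor $\hat{\mathcal S}_m$. Using this and (S.2), we may assume
$$\|\hat A_m-A_m\|+\|\hat\Sigma_m-\Sigma_m\|\lesssim\delta,\qquad \|E_{(m)}\hat Q_m\|\lesssim\eta\delta. \tag{S.4}$$
In particular $\lambda_{\min}(\hat\Sigma_m)\gtrsim1$, and (4.2) is strictly convex.

**The ridge identity.** Fix a mode and drop its index. Subscripts $i$, $j$ and sets now select rows. Let $\tilde D$ minimize (4.2) among matrices supported on a set $J$ of rows. Optimality means that $(\hat A-\hat\Sigma\tilde D)_J=\lambda\tilde t$, where $\|\tilde t_j\|\le1$ and $\tilde t_j=\tilde D_j/\|\tilde D_j\|$ if $\tilde D_j\ne0$. On the set $V$ of nonzero rows, this reads
$$\big\{\hat\Sigma_{VV}+\lambda\operatorname{diag}(1/\|\tilde D_j\|)\big\}\tilde D_V=\hat A_V.$$
Therefore $\|\tilde D\|\le1/\lambda_{\min}(\hat\Sigma)\lesssim1$. Put $H=\tilde D-D$ and $R=\hat A-A-(\hat\Sigma-\Sigma)\tilde D$. Since $A=\Sigma D$,
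$$\hat A-\hat\Sigma\tilde D=R-\Sigma H,\qquad \|R\|\lesssim\delta. \tag{S.5}$$

**Part (a).** Let $J$ contain all rows, so that $\tilde D=\hat D$ and $\Sigma H=R-\lambda\tilde t$. For $j\notin\mathcal S$ we have $\langle\tilde t_j,H_j\rangle=\|\hat D_j\|\ge0$. Thus
$$\|H\|_F^2\lesssim\langle\Sigma H,H\rangle\le\big(\|R\|_F+\lambda|\mathcal S|^{1/2}\big)\|H\|_F.$$
Since $R$ has $O(r)$ columns, $\|\hat D-D\|_F\lesssim\rho:=\sqrt r\,\delta+\sqrt s\,\lambda$.

Now let $L_m=D_mA_m^T$ and $\hat L_m=\hat D_m\hat A_m^T$ for each mode $m$. These matrices have bounded spectral norms, $\|\hat L_m-L_m\|\lesssim\rho$, and $\hat L_m=\hat L_m\hat P_m$. Moreover,
$$\hat B-B=[\![E;\hat L_1,\hat L_2,\hat L_3]\!]+\big([\![\mu;\hat L_1,\hat L_2,\hat L_3]\!]-[\![\mu;L_1,L_2,L_3]\!]\big).$$
By (S.4), the first term has norm $\lesssim\|\hat P_1E_{(1)}\hat Q_1\|_F\lesssim\sqrt r\,\eta\delta\le\|\mu\|_F\,\delta$. Changing one factor at a time bounds the second by $C\|\mu\|_F\,\rho$. This proves (a).

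**Part (b).** Take $J=\mathcal S$. Then (S.5) gives
$$H_{\mathcal S}=\Sigma_{\mathcal{SS}}^{-1}(R_{\mathcal S}-\lambda\tilde t). \tag{S.6}$$
For large $C$, the lower limit on $\lambda$ ensures that $(1+C_\Sigma^4)\|R\|\le(1-\kappa)\lambda/2$. Every row of $H$ therefore has norm at most $2\phi\lambda<D_{\min}/4$. Hence $\|\tilde D_i\|\ge D_{\min}/2$ for all $i\in\mathcal S$.

It remains to check that $\|(\hat A-\hat\Sigma\tilde D)_j\|\le\lambda$ for $j\notin\mathcal S$, because then $\tilde D$ is the unique unrestricted minimizer. Put $w=\Sigma_{j\mathcal S}\Sigma_{\mathcal{SS}}^{-1}$, so that $\|w\|\le C_\Sigma^4$. By (S.5) and (S.6),
$$(\hat A-\hat\Sigma\tilde D)_j=(R_j-wR_{\mathcal S})+\lambda wt+\lambda w(\tilde t-t).$$
The first two terms have norms at most $(1-\kappa)\lambda/2$ and $\kappa\lambda$. So it suffices to show that $\|w(\tilde t-t)\|\le(1-\kappa)/2$. For $i\in\mathcal S$,
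$$\tilde t_i-t_i=\frac{H_i+\gamma_i\tilde t_i}{\|D_i\|},\qquad \gamma_i=\|D_i\|-\|\tilde D_i\|,\qquad |\gamma_i|\le\|H_i\|. \tag{S.7}$$

Taking row norms in (S.7) gives $\|w(\tilde t-t)\|\le4\eta^*\phi\lambda/D_{\min}$. This settles the choice $\psi_2=D_{\min}/(8\phi\eta^*)$.

For the other choice, take spectral norms. We have $D_{\min}\le\|D\|\lesssim1$ and $\|\tilde t\|\le2\|\tilde D\|/D_{\min}\lesssim1/D_{\min}$, so (S.6) gives $\|H\|\lesssim\lambda/D_{\min}$. Any column $x$ of $D$ satisfies $C_\Sigma^{-4}\le\|x\|^2\le D_{\max}\Delta$, so (C2) gives $1/D_{\min}\lesssim\Delta$. By (S.7),
$$\|w(\tilde t-t)\|\lesssim\frac{\|H\|(1+\|\tilde t\|)}{D_{\min}}\lesssim\lambda\Delta^3.$$
This settles the choice $\psi_2=c/\Delta^3$ and completes the proof of Theorem 1. ∎

### S4. Proof of Theorem 2

Let $\nu=(\mu_1+\mu_2)/2$ and $F=(E_1+E_2)/2$. The Bayes score $f=\log(\pi_2/\pi_1)+\langle B,X-\nu\rangle$ has within-class standard deviation $\tau\asymp\|B\|_F\asymp\|\mu\|_F\lesssim1$. The error in the score is
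$$g=\hat f-f=\langle\hat B-B,X-\nu\rangle-\langle\hat B-B,F\rangle-\langle B,F\rangle+\log\frac{\hat\pi_2\pi_1}{\hat\pi_1\pi_2}.$$
By a scalar Gaussian tail bound and Lemma 1, the last two terms are $O(\sqrt{p/n})=O(\tau\delta)$ with probability at least $1-Ce^{-p}$. Since $(\hat B-B)_{(1)}$ has rank at most $2r_1$,
$$|\langle\hat B-B,F\rangle|\le\sqrt{2r_1}\,\|F_{(1)}\|\,\|\hat B-B\|_F\lesssim\tau\rho.$$
Given the training data and the class of the new observation, Theorem 1(a) therefore yields $\mathbb Eg^2\lesssim\tau^2\rho^2$.

Under this conditioning, $(f,g)$ is Gaussian. Write $f=\tau(Z-z_0)$ and $g=\tau(\beta Z+h)$, where $Z$ is standard normal and $h$ is independent of $Z$. Then $\xi=|\beta|+|h|$ satisfies $\mathbb E\xi^2\lesssim\rho^2$.

The two classifiers disagree only if $|f|\le|g|$, and a disagreement costs $|\tanh(f/2)|\le|f|$ in excess risk. On that event $|Z-z_0|\le\xi(1+|Z|)$, so the normal density at $Z$ is
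$$\lesssim(1+|Z|)^{-3}\le\min\{1,\xi^3/|Z-z_0|^3\}.$$
Consequently,
$$\mathbb E\big[|f|\,1\{|f|\le|g|\}\big]\lesssim\tau\,\mathbb E\int|u|\min\{1,\xi^3/|u|^3\}\,du=3\tau\,\mathbb E\xi^2\lesssim\rho^2.$$
Averaging over the two classes finishes the proof. ∎

### S5. The Constant $\psi_2$ Cannot Be Universal

This example is not used in the proofs. It shows that exact selection fails if $\psi_2$ is chosen without regard to $\Delta$ or $D_{m,\min}$, even when $\kappa_m,\phi_m,\eta_m^*$ are fixed. The cause is that group subgradients can rotate, as Bach (2008) observed.

Take two equally likely classes, three identical modes of large odd dimension $p$, and a $2\times2\times2$ diagonal core with unit entries. For $0<\alpha<1/\sqrt2$, let
$$\Sigma=\begin{pmatrix}1&1/2&3\alpha/2\\1/2&1&3\alpha/2\\3\alpha/2&3\alpha/2&4\end{pmatrix}\oplus I_{p-3}.$$
With $d=p^{-1/2}$, let the first three rows of $D$ be $(d,d)$, $(d,-d)$ and $(0,0)$. Let half of the other rows be $(x,0)$ and half be $(0,y)$, where $x,y\sim\sqrt2\,d$ are chosen to make the columns of $A=\Sigma D$ orthonormal. Then $\kappa=\sqrt2\,\alpha$, $\phi\le3$, $\eta^*=2\alpha$ and $D_{\min}=d$. Conditions (C1)–(C5) hold with fixed constants once $n$ is large. Set $\lambda=d/25$.

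Consider (4.2) at the true $(A,\Sigma)$, with the third row forced to be zero. By symmetry, the first two rows of the solution $\tilde D$ are $(u,\pm v)$, and they are nonzero by (S.6) with $R=0$. With $\ell=\sqrt{u^2+v^2}$, optimality gives
$$(3/2+\lambda/\ell)u=3d/2,\qquad (1/2+\lambda/\ell)v=d/2.$$
Thus $u>v>0$. The ratio $u/\ell>1/\sqrt2$ depends on neither $\alpha$ nor $p$, so we may fix $\alpha\in(\ell/(2u),1/\sqrt2)$.

The third row of $A-\Sigma\tilde D$ then has norm $2\alpha\lambda u/\ell>\lambda$, so the unrestricted minimizer has a nonzero third row. By continuity of the minimizer, $\Pr(\hat{\mathcal S}=\mathcal S)\to0$ as $n\to\infty$ with $p$ fixed. Yet for any fixed $\psi_1,\psi_2>0$, this $\lambda$ lies in LMZ's interval once $p$, and then $n$, is large enough.
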